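# Phase Kernel Decides Whether Dense Associative Memory Has a Glass Phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase kernels were proposed as a remedy for the spurious states of Modern Hopfield Networks (MHNs), but their storage guarantees concern only small balls around the memories. We analyze the whole energy landscape for $N=e^{\alpha d}$ random memories and a general analytic coordinate-wise kernel. Every local minimum either attends almost entirely to one memory or is a *mixture* that gives each memory weight $O(1/d)$. A potential in one variable decides whether mixtures proliferate. If it never has two wells, there is no mixture below an explicit load $\alpha_*$ and exactly one above it. If it has $J\ge2$ wells, there are at least $(1-o(1))J^d$ mixtures above $\alpha_*$. Exponentially many also exist *below* $\alpha_*$, in a glass phase whose states each combine $d^{1+o(1)}$ memories. The standard MHN can enter this phase while all its memories are still stored. A circular kernel avoids it at every load and temperature.

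## 1 Introduction

An associative memory should have a minimum at each stored pattern and few minima elsewhere. Zhao and Tang [1] introduced phase kernels to address the spurious states of the linear MHN [2] at high load. They give checkable conditions under which exponentially many memories have attracting fixed points. Their analysis leaves open whether a kernel can remove the other minima, and how to recognize one that does.

The usual tool at exponential load is the random energy model (REM) [3, 4, 5]. At a fixed state, it predicts that attention either freezes on a few memories or spreads over exponentially many. Local minima depend on the memories, however, and can sit at exceptional states where this description fails.

We answer the kernel question with a one-dimensional criterion, and we show that these exceptional states form a separate phase. The contributions are:

- **A classification of all local minima** at every exponential load. Mixtures of $o(d)$ memories are never stable.
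- **A dichotomy for kernels.** A single-well potential allows at most one mixture, however large the load. A second well produces exponentially many.
- **A glass phase** strictly below the REM transition, with upper and lower bounds on its number of states.
- **Consequences for three kernels:** the linear kernel, a circular kernel, and the S-Hop kernel of [1].

## 2 Related Work

**Exponential Load and the REM.** Lucibello and Mézard [3] compute retrieval thresholds for Gaussian and spherical patterns. They note that their calculation takes the state independent of the competing patterns, and they propose factorized pattern laws as future work. Biroli and Mézard [4] find the corresponding freezing transition for kernel density estimators at a typical point. Our parameter $m$ is their freezing parameter. Their "glassy" regime concerns the weights at one point, whereas our glass phase concerns the number of local minima.

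**Spurious and Emergent States.** The classical Hopfield model has mixture and spin-glass states [6]. Gayrard [7] constructs mixed memories rigorously for binary-state models, including the exponential one. For continuous states, Schimmenti and Ciarchi [8] express stability through the Gram matrix of the patterns. Emergent minima have been counted for compactly supported kernels [9, 10]. A designed simplex of Gaussians can have an extra central mode [11]. To our knowledge, it was not known that exponentially many random memories produce stable mixtures of order $d$ memories.

**Counting Minima.** Our upper bound is a smoothed Kac–Rice argument. That method was applied to random landscapes in [12] and to one-dimensional kernel density estimators in [13]. Our lower bound repairs a configuration in rounds and counts the possible repair records, an idea familiar from Moser and Tardos [14].

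## 3 Method

### 3.1 Phase Kernel and Memory Patterns

Let $f$ be a real-analytic curve from $\mathbb R$ to a Euclidean space, with $f'\neq0$, and let $F(\varphi)=(f(\varphi_1),\dots,f(\varphi_d))$. The memories $\psi_1,\dots,\psi_N$ have independent coordinates with a positive $C^1$ density $p$ on $[-1,1]$. We take $N=e^{\alpha d}$ with $\alpha>0$ and ignore rounding. The energy of [1] and its attention weights are

$$
E(\varphi)=\tfrac12\|F(\varphi)\|^2-\frac1\beta\log\sum_{i}e^{\beta F(\varphi)\cdot F(\psi_i)},\qquad s_i(\varphi)=\frac{e^{\beta F(\varphi)\cdot F(\psi_i)}}{\sum_je^{\beta F(\varphi)\cdot F(\psi_j)}}.
$$

Put $\ell(t,u)=\beta\big(f(t)\cdot f(u)-\frac12|f(t)|^2\big)$. Primes denote derivatives in $t$.

We study local minima in $I^d$, where $I$ is a compact interval containing $[-1,1]$ in its interior. We assume that $f$ is injective on $I$. We also assume that, for all $u\in[-1,1]$, $\ell'(\cdot,u)$ is positive at the left endpoint of $I$ and negative at the right one. Under the kernel conditions of [1], $f'$ is bounded and $f\cdot f'\to\pm\infty$. Every large $I$ then has this endpoint property, and $I^d$ contains all critical points.

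"With high probability" (w.h.p.) refers to $d\to\infty$ with $f,p,\alpha,\beta$ fixed.

### 3.2 The Scalar Potential

For $\lambda>0$ define

$$
\Phi_\lambda(t)=\tfrac12|f(t)|^2-\frac1\lambda\log\int e^{\lambda f(t)\cdot f(u)}p(u)\,du .
$$

A *well* is a point of $I$ where $\Phi_\lambda'=0$ and $\Phi_\lambda''>0$. For $m\in[0,1]$, let $p_{m,t}\propto e^{m\ell(t,\cdot)}p$, and under this law set

$$
\bar g_m(t)=\mathbb E\,\ell',\qquad A_m(t)=-\mathbb E\,\ell'',\qquad V_m(t)=\operatorname{Var}\ell',\qquad D_m(t)=\mathrm{KL}(p_{m,t}\,\|\,p).
$$

Differentiation gives $\bar g_m=-\beta\Phi'_{m\beta}$ and $-\bar g_m'=A_m-mV_m$. For a state $\varphi$, define

$$
D_m(\varphi)=\frac1d\sum_kD_m(\varphi_k),\qquad m(\varphi)=\max\{m\le1:D_m(\varphi)\le\alpha\}.
$$

We call $\varphi$ *frozen* if $m(\varphi)<1$. Finally, let

$$
W_m=\{t\in I:\bar g_m(t)=0,\ A_m(t)\ge V_m(t)\},\qquad R(m)=\sum_{t\in W_m}\frac{A_m(t)-V_m(t)}{A_m(t)-mV_m(t)}\quad(m<1).
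$$

The set $W_m$ is finite, since $\bar g_m$ is analytic and nonzero at the endpoints of $I$. Also $V_m>0$, because $\ell'(t,\cdot)$ is analytic with derivative $\beta|f'(t)|^2$ at $u=t$. Hence for $0<m<1$, each point of $W_m$ is a well of $\Phi_{m\beta}$ and contributes less than $1$ to $R(m)$.

### 3.3 Theoretical Guarantees

**Theorem 1 (Classification).** *W.h.p. every local minimum $\varphi$ is of one of two kinds:*

- ***pure:*** *some $s_i\ge1-Cd^{-1/3}$;*
- ***mixture:*** *all $s_i\le C/d$.*

*If the* chord condition *$\ell'(t,u)\neq0$ holds for all distinct $t\in I$ and $u\in[-1,1]$, each pure minimum satisfies $\|\varphi-\psi_i\|_2\le Cd^{-1/6}$. For fixed $\eta>0$, each mixture with $m(\varphi)\le1-\eta$ has weight $1-o(1)$ on $d\log^3d$ memories.*

Call a family of states *separated* if its pairwise Euclidean distances are at least $1$.

**Theorem 2 (Counting frozen mixtures).** *Let $\mathcal M\subset(0,1)$ be compact and $\varepsilon>0$. W.h.p. every separated family of mixtures with $m(\varphi)\in\mathcal M$ has at most $(\sup_{\mathcal M}R+\varepsilon)^d$ members. If $R<1$ on $\mathcal M$, there is w.h.p. no such mixture.*

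If $\Phi_\beta$ has wells $t_1,\dots,t_J$, put

$$
\alpha_*=\frac1J\sum_{j=1}^JD_1(t_j).
$$

This is the REM transition at a typical point of $\{t_1,\dots,t_J\}^d$.

**Theorem 3 (One well).** *Suppose that $\Phi_\lambda$ has at most one well for every $\lambda\le\beta$, and that the critical points of $\Phi_\beta$ are nondegenerate. Then w.h.p. there is no mixture if $\alpha<\alpha_*$, and exactly one if $\alpha>\alpha_*$.*

**Theorem 4 (Several wells and the glass phase).** *Suppose that $\Phi_\beta$ has $J\ge2$ wells. Then $\alpha_*>0$, and:*

1. *For $\alpha>\alpha_*$ there are w.h.p. at least $(1-o(1))J^d$ mixtures.*
2. *There are $\delta,c,C>0$, independent of $\alpha$, such that for $\alpha_*-\delta<\alpha<\alpha_*$ there is w.h.p. a separated family of at least $J^de^{-C(\alpha_*-\alpha)d}$ mixtures, each with $m(\varphi)\le1-c(\alpha_*-\alpha)$.*

Thus every kernel falls on one side of a dichotomy. If no $\Phi_\lambda$ has two wells, Theorem 3 applies at every nondegenerate temperature. Otherwise the network has a glass phase at some temperature.

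## 4 Instantiations

Here $p$ is uniform, as in [1]. Proofs are in Appendix D.

**Corollary 1 (Linear MHN).** *Let $f(t)=t$ and $\beta>3$. W.h.p. there is no mixture for small $\alpha$. For $\alpha$ slightly below $\alpha_*$, the largest separated family of mixtures has size between*

$$
2^de^{-C(\alpha_*-\alpha)d}\quad\text{and}\quad2^de^{-c(\alpha_*-\alpha)d}.
$$

*If $\beta$ is close to $3$, all $N$ memories are stored at these loads.*

**Corollary 2 (Circular kernel).** *Let $f(t)=(\cos t,\sin t)$ and $I=[-2,2]$. For every $\beta$ and every $\alpha\ne\alpha_*$, w.h.p. all local minima except at most one lie within $o(1)$ of a memory. Moreover,*

$$
\alpha_1:=-\log\Big(\frac12\int_{-1}^1e^{\beta(\cos u-1)}du\Big)>\alpha_*.
$$

*For $\alpha<\alpha_1$, w.h.p. every memory is stored. The number of local minima is exactly $N$ if $\alpha<\alpha_*$ and exactly $N+1$ if $\alpha_*<\alpha<\alpha_1$.*

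The chord condition excludes a different kind of spurious state, which S-Hop has.

**Proposition 1 (S-Hop).** *Let $f(t)=(\sqrt{t^2+\tanh t+1},\sqrt{t^2+1})$. At every exponential load covered by the capacity theorem of [1], w.h.p. there are at least $e^{cd}$ distinct pure minima attending to $\psi_1$.*

## 5 Discussion

The following picture guides the proofs. Near a product of wells, the averaged gradient has slope $A-mV$ in each coordinate. At an actual mixture, the curvature is $A-V$. Their ratio bounds, per coordinate, the chance that this region contains a mixture. In the frozen regime the ratio is below one, so a single region fails to contain one.

With $J$ wells there are $J^d$ regions. In some of them, the order-$d$ best-matching memories that one would expect are absent. Attention then spreads over the next group of memories, which can stabilize a minimum. The probability of such a gap is exponentially small, with a rate that vanishes at $\alpha_*$, so the number of regions outweighs it.

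For design, strong convexity of $|f|^2$ is neither necessary nor sufficient for avoiding spurious states. The linear and S-Hop kernels have it, and the circular kernel does not. The chord and single-well conditions can be checked without sampling any memory.

## 6 Conclusion

A phase kernel can remove all but one spurious state at arbitrarily large exponential loads. The wells of a scalar potential determine whether its mixtures proliferate. When they do, they appear before the REM transition.

### 6.1 Limitations

We do not determine the exact onset of the glass phase, the behavior at $\alpha=\alpha_*$, or the sizes of basins. Theorem 2 counts minima at unit resolution, although its nonexistence statement covers all mixtures in the stated range. The proofs require independent coordinates with a density.

## Appendix A. Uniform Estimates and Classification

### A.1 Notation and Elementary Bounds

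Constants $c,C>0$ do not depend on $d$ and may change between lines. Unmarked norms are Euclidean. A subscript $i$ means evaluation at $\psi_i$.

| Notation | Meaning |
|---|---|
| $U(\varphi,\psi)$ | $\sum_k\ell(\varphi_k,\psi_k)$ |
| $g,\ Q$ | $\nabla_\varphi U$ and $gg^\top+\nabla^2_\varphi U$ |
| $Z,\ G$ | $\sum_ie^{U_i}=e^{-\beta E}$ and $\nabla\log Z=\sum_is_ig_i$ |
| $P_\varphi$ | $\bigotimes_kp_{m,\varphi_k}$ with $m=m(\varphi)$ |
| $\bar g,\ V_k$ | $\mathbb E_\varphi g$ and $V_m(\varphi_k)$ |

The matrix $\nabla_\varphi^2U$ is diagonal and bounded. At a local minimum,

$$
G=0,\qquad H:=-\sum_is_iQ_i\succeq0,\qquad\text{and hence}\qquad\sum_is_ig_ig_i^\top\preceq C. \tag{1}
$$

The endpoint assumption keeps all critical points at distance at least $c$ from the boundary of $I^d$.

Define the centered logit $v$, equal to $U$ minus a function of $\varphi$, by

$$
N\,p^{\otimes d}=e^{-mv}P_\varphi,\qquad\text{so that}\qquad\mathbb E_\varphi v=\frac dm\big(D_m(\varphi)-\alpha\big)\le0. \tag{2}
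$$

This mean is zero at frozen states.

We have $\partial_mD_m=m\operatorname{Var}\ell$, and the densities $p_{m,t}$ are uniformly comparable. It follows that $m(\varphi)\ge c$, that $\operatorname{Var}_\varphi v\ge cd$ whenever $D_m(\varphi)\ge\alpha/2$, and that

$$
|m(\varphi)-m(\varphi')|\le C\|\varphi-\varphi'\|/\sqrt d. \tag{3}
$$

A sum $X$ of independent $[0,1]$-valued variables with mean $\mu$ satisfies

$$
\mathbb P(X\ge2\mu+x)\le e^{-x},\qquad\mathbb P(X\ge x)\le(e\mu/x)^x,\qquad\mathbb P(X\le\mu/2)\le e^{-\mu/8}. \tag{4}
$$

For uniformity in $\varphi$, we use a grid of mesh $d^{-6}$ with at most $e^{7d\log d}$ points. Rounding to it changes each $v_i$ by $O(d^{-5})$.

### A.2 Classification

**Lemma 1 (Averaging).** *W.h.p. the following holds for every $\varphi$, with weights computed from all memories or from all but any one. If $\max_is_i\le d^{-2/3}$, then for $\Psi\in\{\ell',\ \ell''+\ell'^2\}$,*

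$$
\sum_k\Big|\sum_is_i\Psi(\varphi_k,\psi_{ik})-\mathbb E_\varphi\Psi(\varphi_k,\psi_k)\Big|\le Cd^{5/6}.
$$

*Proof.* Fix a grid point.

**Normalization.** There is a window $v\in[x,x+1]$ of $P_\varphi$-mass at least $c/\sqrt d$, with $x\le-\sqrt d/2$ and $(1-m)x\ge-2\sqrt d$. If $D_m(\varphi)\ge\alpha/2$, this follows from the Berry–Esseen theorem. Otherwise $m=1$ and $\mathbb E_\varphi v\le-\alpha d/2$, and Chebyshev's inequality suffices.

By (2), the window contains on average at least $ce^{-mx}/\sqrt d\ge e^{c\sqrt d}$ memories. By (4), w.h.p. $\sum_ie^{v_i}\ge e^{-3\sqrt d}$ at all grid points, even after one memory is removed.

**Atypical memories.** For $a\in\{\pm1\}^d$, let $\mathcal B_a$ be the set of $\psi$ with $\sum_ka_k(\Psi(\varphi_k,\psi_k)-\mathbb E_\varphi\Psi)>d^{4/5}$. Hoeffding's inequality gives $P_\varphi(\mathcal B_a)\le e^{-cd^{3/5}}$. Since $\min(1,e^y)\le e^{my}$, equation (2) shows that

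$$
X_a=\sum_{\psi_i\in\mathcal B_a}\min\big(1,e^{v_i+4\sqrt d}\big)
$$

has mean at most $e^{4\sqrt d-cd^{3/5}}$. So $X_a\le\sqrt d$ except with probability $e^{-cd^{11/10}}$, which permits a union bound over $a$ and the grid.

The memories in $\mathcal B_a$ then have total weight at most $2d^{-2/3}X_a\le2d^{-1/6}$. Choose $a$ to be the signs of the differences in the statement. The left side is then at most $d^{4/5}+Cd\cdot d^{-1/6}$. ∎

**Proof of Theorem 1, apart from its last sentence.** By analyticity, $\ell'(t,\cdot)$ and $\ell'(\cdot,u)$ have finitely many zeros in their intervals, for every $t$ and $u$. The same holds for $\bar g_m$. Therefore, as $\delta\to0$, the sets

$$
\Big\{(u,u'):\min_t\big(|\ell'(t,u)|+|\ell'(t,u')|\big)\le\delta\Big\},\qquad\Big\{u:\min_t\big(|\ell'(t,u)|+|\bar g_m(t)|\big)\le\delta\Big\}
$$

decrease to null sets. A set of measure $\varepsilon$ captures half of $d$ independent coordinates with probability at most $2^d\varepsilon^{d/2}$. This is $o(N^{-2})$ for small $\varepsilon$. Using a finite cover of the values of $m$, we find that w.h.p., for all $\varphi$ and $i\ne j$,

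$$
\|g_i\|_1+\|g_j\|_1\ge2c_1d,\qquad\|g_i\|_1+\|\bar g\|_1\ge2c_1d. \tag{5}
$$

At a local minimum, (1) gives $s_i\|g_i\|^2\le C$. If every $\|g_i\|_1\ge c_1d$, the minimum is a mixture.

Otherwise some $\|g_i\|_1<c_1d$. Then $s_j\le C/d$ for $j\neq i$, and $\|\bar g\|_1\ge c_1d$. Put $\vartheta=1-s_i$ and $y=\vartheta^{-1}\sum_{j\ne i}s_jg_j$. Cauchy–Schwarz and (1) give $\vartheta\|y\|^2\le C$. If $\vartheta>Cd^{-1/3}$, Lemma 1 gives $\|y\|\ge c\sqrt d$, a contradiction. So the minimum is pure, and

$$
s_i\|g_i\|=\vartheta\|y\|\le Cd^{-1/6}.
$$

Under the chord condition, $\ell'(t,u)/(u-t)$ extends to a continuous nonvanishing function. Hence $\|\varphi-\psi_i\|\le C\|g_i\|$. ∎

For $m_*\in(0,1]$ and $\omega\in W_{m_*}^d$, define the *cell*

$$
\mathcal C(\omega,\delta)=\big\{\varphi\in I^d:\ |m(\varphi)-m_*|\le\delta,\ \ |\varphi_k-\omega_k|\le\delta\text{ for all but }d^{0.9}\text{ indices }k\big\}.
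$$

**Lemma 2 (Localization).** *Given $m_*$ and $\delta>0$, there is $\delta'>0$ such that w.h.p. every mixture with $|m(\varphi)-m_*|\le\delta'$ lies in $\mathcal C(\omega,\delta)$ for some $\omega\in W_{m_*}^d$.*

*Proof.* By (1) and Lemma 1, all but $d^{0.9}$ indices satisfy

$$
|\bar g_m(\varphi_k)|\le d^{-1/20},\qquad0\le H_{kk}\le(A_m-V_m)(\varphi_k)+d^{-1/20}. \tag{6}
$$

By compactness, these inequalities place $\varphi_k$ within $\delta$ of $W_{m_*}$ when $\delta'$ is small and $d$ is large. ∎

### A.3 Frozen States

Let $\varphi$ be frozen and put $\tilde g=g-\bar g$. Let $\Sigma\succeq0$ be the covariance under $P_\varphi$ of the residual of $g$ after linear regression on $v$. It equals $\operatorname{diag}(V_k)$ minus a positive semidefinite matrix of rank at most one.

**Lemma 3 (Conditioning on the logit).** *Let $|x|\le d^{1/100}$.*

*(a) The density of $v$ under $P_\varphi$ is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ at $x$. Conditioning on $v=x$ changes the density of each single coordinate by a factor $1+o(1)$.*

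*(b) Let $\|\theta\|,\|\xi\|\le d^{1/100}$. Let $K$ be a set of indices with $|K^c|\le d^{3/5}$ on which $|\theta_k|,|\xi_k|\le d^{-1/5}$. Write $\xi_K$ for $\xi$ set to zero outside $K$. Then*

$$
\Big|\mathbb E_\varphi\big[e^{(\theta+\mathrm i\xi)\cdot\tilde g}\mid v=x\big]\Big|\le\mathbb E_\varphi\big[e^{\theta\cdot\tilde g}\big]\exp\big(-\tfrac12\xi_K^\top\Sigma\xi_K+d^{-1/6}\big).
$$

*Proof.* Write $\ell_k=\ell(\varphi_k,\psi_k)$ and $\sigma^2=\operatorname{Var}v\asymp d$. Let $\mathbb E^\theta$ denote the product law tilted by $e^{\theta\cdot g}$. By Fourier inversion, the left side of (b) is at most $\mathbb E_\varphi[e^{\theta\cdot\tilde g}]$ times

$$
\int_{\mathbb R}\prod_k\big|\mathbb E^\theta e^{\mathrm i(\xi_kg_k+y\ell_k)}\big|\,dy, \tag{7}
$$

divided by $2\pi$ times the density of $v$ at $x$.

**Large frequencies.** At least $cd$ indices in $K$ have $\operatorname{Var}\ell_k\ge c$. For these, $\ell(\varphi_k,\cdot)$ ranges over a compact family of nonconstant analytic functions, so its derivative vanishes to bounded order. Their factors in (7) obey three bounds:

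- $C|y|^{-c}$, by van der Corput's lemma [15];
- $1-c$ for $|y|\ge\delta$, by that bound and compactness;
- $e^{-cy^2}$ for $Cd^{-1/5}\le|y|\le\delta$, by Taylor expansion, with $\delta$ small.

Thus $|y|\ge Cd^{-1/5}$ contributes at most $e^{-cd^{3/5}}$.

**Small frequencies.** For smaller $|y|$, each factor with $k\in K$ is at most $\exp\big(-\frac12(1-Cd^{-1/5})\operatorname{Var}_\varphi(\xi_kg_k+y\ell_k)\big)$. These variances sum to at least

$$
\xi_K^\top\Sigma\xi_K+\sigma^2(y-y_0)^2-C|K^c|y^2,\qquad\text{where }|y_0|\le C\|\xi\|/\sqrt d.
$$

So (7) is at most $\sqrt{2\pi}\,\sigma^{-1}\exp\big(-\frac12\xi_K^\top\Sigma\xi_K+O(d^{-0.18})\big)$.

**The density.** Take $\theta=\xi=0$. The large-frequency bound and a third-order expansion show that the density of $v$ is uniformly within $O(1/d)$ of the $N(0,\sigma^2)$ density. This completes (b). The same estimate holds with one summand omitted, which gives (a). ∎

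The next lemma also proves the last sentence of Theorem 1.

**Lemma 4 (Weight profile).** *Fix $\eta,C'>0$. W.h.p., for every $\varphi$ with $m(\varphi)\le1-\eta$, the largest $d\log^3d$ weights sum to $1-o(1)$. If also $\max_is_i\le C'/d$, the memories with $|v_i|>\log^2d$ have total weight at most $1/d$.*

*Proof.* Put $n=d\log^2d$ and define $x_0=O(\log d)$ by $e^{-mx_0}=n\sqrt d$. By (2), (4) and Lemma 3(a), w.h.p. at all grid points:

- between $cn$ and $Cn$ memories have $v_i\ge x_0$;
- at most $Cne^{mj}$ have $v_i\ge x_0-j$, for each integer $j\ge1$;
- at most $Cd/\log d$ have $v_i\ge\frac12\log^2d$.

So the memories below $x_0-j$ have total weight at most $Ce^{-\eta j}$. Taking $j=\lfloor\frac12\log\log d\rfloor$ proves the first claim. The same bound handles $v_i<-\log^2d$.

If some $v_i>\log^2d-1$, the memories in the third group carry weight $1-o(1)$. Then $\max_is_i\ge c(\log d)/d$, contrary to the hypothesis. ∎

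## Appendix B. Counting Mixtures

### B.1 The Bound for One Cell

**Lemma 5 (Cell bound).** *Fix $m_*\in(0,1)$ and $\varepsilon>0$. There are $\delta>0$ and an event $\Omega$ of probability $1-o(1)$ with the following property. For $\omega\in W_{m_*}^d$, the maximal size $X_\omega$ of a separated family of mixtures in $\mathcal C(\omega,\delta)$ satisfies*

$$
\mathbb E[X_\omega\mathbf 1_\Omega]\le e^{o(d)}\prod_k\Big(\frac{A_{m_*}-V_{m_*}}{A_{m_*}-m_*V_{m_*}}(\omega_k)+\varepsilon\Big),
$$

*uniformly in $\omega$.*

*Proof.* Let $\Omega$ be the intersection of the events in Appendix A, with $\eta=(1-m_*)/2$. Write $\mathsf n_a$ for the $N(0,a)$ density. Put $\rho=1/\log d$ and $\mathcal K(y)=\prod_k\mathsf n_{\rho^2/d}(y_k)$.

Call a state *regular* if $\max_is_i\le C'/d$ and the memories with $|v_i|>\log^2d$ have weight at most $1/d$. Here $C'$ is a large constant, which may depend on $\varepsilon$. We estimate

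$$
\mathcal J=\int_{\mathcal C(\omega,2\delta)}\mathcal K(G(\varphi))\,\mathbf 1\{\varphi\text{ regular}\}\,d\varphi
$$

from both sides.

**Step 1: Each mixture contributes to $\mathcal J$.** Let $\varphi\in\mathcal C(\omega,\delta)$ be a mixture. For a standard Gaussian vector $\gamma$, put

$$
\Delta=\rho\,d^{-1/2}(H+\varepsilon)^{-1}\gamma,\qquad h_i=g_i\cdot\Delta.
$$

Each $h_i$ is a centered Gaussian of variance $O(\rho^2)$. Restrict to $|\|\gamma\|^2-d|\le d^{2/3}$, so that $\|\Delta\|=O(\rho)$. Then

$$
e^{U_i(\varphi+\Delta)-U_i(\varphi)}=1+h_i+\epsilon_i,\qquad|\epsilon_i|\le C(h_i^2+\rho^2)e^{|h_i|}.
$$

By Markov's inequality, on an event of probability at least $1/2$ we also have

$$
\sum_is_ih_i^2=O(\rho^2),\qquad\sum_is_i\epsilon_i^2=O(\rho^4),\qquad\max_is_ie^{h_i}=O(1/d).
$$

The last bound uses $\mathbb E\sum_i(s_ie^{h_i})^j\le(C/d)^{j-1}e^{Cj^2\rho^2}$ with $j=\log d$.

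Jensen's inequality and $G(\varphi)=0$ give $Z(\varphi+\Delta)\ge e^{-C\rho^2}Z(\varphi)$. By (3) and Lemma 4, $\varphi+\Delta$ is therefore a regular point of $\mathcal C(\omega,2\delta)$.

By (1), $\|\sum_is_i\epsilon_ig_i\|\le C(\sum_is_i\epsilon_i^2)^{1/2}$. Expanding $g_i(\varphi+\Delta)$ to first order now gives

$$
\nabla Z(\varphi+\Delta)/Z(\varphi)=-H\Delta+O(\rho^2).
$$

Hence $\|G(\varphi+\Delta)\|\le(1+o(1))\rho$. On our event, the density of $\Delta$ is thus at most $e^{o(d)}\det(H+\varepsilon)\,\mathcal K(G(\varphi+\Delta))$. The ball of radius $1/3$ about $\varphi$ therefore contributes at least $e^{-o(d)}/\det(H+\varepsilon)$ to $\mathcal J$. For small $\delta$, Hadamard's inequality and (6) give

$$
X_\omega\mathbf 1_\Omega\le e^{o(d)}\,\mathcal J\prod_k\big((A_{m_*}-V_{m_*})(\omega_k)+2\varepsilon\big). \tag{8}
$$

**Step 2: A transform bound.** Fix $\varphi\in\mathcal C(\omega,2\delta)$ and condition on values $(v_i)$ for which it is regular. The weights are now fixed. The memories are independent, with laws $P_\varphi(\cdot\mid v=v_i)$.

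Call $i$ *heavy* if $s_i\ge d^{-1.1}$ and $|v_i|\le\log^2d$. Put $q=d\sum_{\rm heavy}s_i^2\le C'$. Let $\|\theta\|,\|\xi\|\le d\log^3d$ and $K=\{k:|\theta_k|,|\xi_k|\le d^{0.77}\}$, so that $|K^c|\le d^{3/5}$. We claim

$$
\big|\mathbb E\,e^{(\theta+\mathrm i\xi)\cdot(G-\bar g)}\big|\le\exp\Big(-\frac q{2d}\xi_K^\top\Sigma\xi_K+o(d)\Big)\prod_{\rm heavy}\mathbb E_\varphi e^{s_i\theta\cdot\tilde g}. \tag{9}
$$

For heavy $i$, apply Lemma 3(b) to $(s_i\theta,s_i\xi)$. The errors total at most $d^{1.1-1/6}=o(d)$.

For the other $i$ with $|v_i|\le\log^2d$, Lemma 3(b) and Hoeffding's lemma bound the conditional log-Laplace transform at $z$ by $C\|z\|^2+d^{-1/6}$. This transform is convex and vanishes at zero, so it is also at most $C(\|z\|^2+d^{-1/12}\|z\|)$. At $z=s_i\theta$, these bounds sum to $o(d)$. The remaining memories contribute at most $C\|\theta\|/\sqrt d=o(d)$. This proves (9).

The product in (9) is at most $e^{C\|\theta\|^2/d}$. If $\|\theta\|_\infty\le d^{0.77}$, Taylor expansion shows that it equals $\exp\big(\frac q{2d}\sum_kV_k\theta_k^2+o(d)\big)$.

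**Step 3: The mean of $\mathcal K(G)$.** Suppose first that $\|\bar g\|>\log d$. Take $\xi=0$ and $\theta=-cd(\log d)\bar g/\|\bar g\|$ in (9). This gives $\mathbb P(\|G\|\le\frac12\log d)\le e^{-cd\log^2d}$, and hence $\mathbb E\,\mathcal K(G)\le e^{-cd\log^2d}$.

Otherwise, the set $K_0=\{k:|\bar g_k|\le d^{-1/4}\}$ omits at most $\sqrt d\log^2d$ indices. Put $\theta_k=-d\bar g_k/(\rho^2+qV_k)$ on $K_0$, and $\theta_k=0$ elsewhere. For $\xi$ with independent $N(0,d/\rho^2)$ coordinates,

$$
e^{-d\|G\|^2/2\rho^2}=e^{\rho^2\|\theta\|^2/2d}\;\mathbb E_\xi\big[e^{\mathrm i\rho^2\xi\cdot\theta/d}\,e^{(\theta+\mathrm i\xi)\cdot G}\big].
$$

Apply (9). The terms involving $\theta$ combine to $-\sum_{K_0}d\bar g_k^2/(2(\rho^2+qV_k))$. The event $\|\xi\|>d\log^3d$ has probability at most $e^{-cd\log^4d}$, and is negligible by (9) with $\xi=0$.

There are $e^{o(d)}$ possible sets $K$. For each fixed $K$, Gaussian integration and rank-one interlacing give

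$$
\mathbb E_\xi e^{-q\xi_K^\top\Sigma\xi_K/2d}=\det(1+q\rho^{-2}\Sigma_{KK})^{-1/2}\le e^{o(d)}\prod_k(1+qV_k/\rho^2)^{-1/2}.
$$

Including the normalization of $\mathcal K$, we obtain

$$
\mathbb E\,\mathcal K(G)\le e^{o(d)}\prod_{k\in K_0}\mathsf n_{(\rho^2+qV_k)/d}(\bar g_k)+e^{-cd\log^2d}. \tag{10}
$$

**Step 4: Integration.** Each factor in (10) is at most $d$. We may therefore drop the exceptional coordinates of the cell, at cost $e^{o(d)}$. Round $m(\varphi)$ and $q$ to a grid of mesh $d^{-2}$, and sum over the rounded values and the sets of omitted coordinates. This also costs $e^{o(d)}$, and the integral now factorizes.

For small $\delta$, both $V_m(t)$ and $-\bar g_m'(t)$ are nearly constant on $|t-\omega_k|\le2\delta$, $|m-m_*|\le3\delta$. The substitution $y=\bar g_m(t)$ gives

$$
\int_{|t-\omega_k|\le2\delta}\mathsf n_{(\rho^2+qV_m(t))/d}\big(\bar g_m(t)\big)\,dt\le\frac{1+\varepsilon}{(A_{m_*}-m_*V_{m_*})(\omega_k)}.
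$$

So $\mathbb E\mathcal J$ is at most $e^{o(d)}$ times the product of these bounds. Combine this with (8) and rename $\varepsilon$. ∎

**Proof of Theorem 2.** For each $m_*\in\mathcal M$, sum Lemma 5 over $\omega\in W_{m_*}^d$. The result is at most $e^{o(d)}(R(m_*)+\varepsilon')^d$, where $\varepsilon'>0$ can be chosen separately for each $m_*$. By Lemma 2, these cells contain all mixtures with $m(\varphi)$ near $m_*$. A finite cover of $\mathcal M$ and Markov's inequality give both claims. ∎

### B.2 Unfrozen States and the Single-Well Theorem

**Lemma 6 (Unfrozen mixtures).** *Fix $a>0$.*

*(a) If the critical points of $\Phi_\beta$ are nondegenerate, w.h.p. every mixture with $D_1(\varphi)\le\alpha-a$ is within $o(1)$ of $W_1^d$.*

*(b) There are $r>0$ and an event of probability $1-o(1)$ with the following property. Let $\omega$ be a vector of wells of $\Phi_\beta$ with $D_1(\omega)\le\alpha-2a$. On that event, outside a further event of probability $e^{-cd}$, the ball of radius $r$ about $\omega$ contains exactly one local minimum, and it is a mixture.*

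*Proof.* If $D_1(\varphi)\le\alpha-a/2$, then $m=1$ and $\mathbb E_\varphi v\le-ad/2$. For small $c_2$, Hoeffding's inequality gives $P_\varphi(v\ge-2c_2d)\le e^{-4c_2d}$. By (2), the expected number of memories in this range is at most $e^{-2c_2d}$.

Call $i$ an *outlier* if $v_i\ge-c_2d$ at the nearest grid point. By (4), w.h.p. there are at most $\log^2d$ outliers at every such point. The other terms $e^{v_i}$ are exponentially small. Bernstein's inequality and (2) therefore give, uniformly,

$$
\sum_{i\text{ not an outlier}}e^{v_i}\Psi(\psi_i)=\mathbb E_\varphi\Psi+O(d^{-5})\qquad\text{for }\Psi\in\{1,\ g_k,\ Q_{kl}\}. \tag{11}
$$

At a mixture, outliers have weight $O(d^{-1}\log^2d)$. By (1) and (11), every $k$ satisfies $\bar g_1(\varphi_k)=O(d^{-1}\log^2d)$ and $\Phi_\beta''(\varphi_k)\ge-o(1)$. So each coordinate is within $O(d^{-1}\log^2d)$ of a well, which proves (a).

For (b), except with probability $e^{-2c_2d}$, no memory has $v_i\ge-2c_2d$ at $\omega$. Logits vary by $O(\sqrt d)$ on the ball, so it has no outliers. By (11), the gradient and Hessian of $E$ there are within $o(1)$ of those of $\sum_k\Phi_\beta(\varphi_k)$. For small $r$, this function is strongly convex with minimum at $\omega$. All weights on the ball are exponentially small. ∎

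**Proof of Theorem 3.** The endpoint assumption and nondegeneracy imply that $W_1$ is a single well $t_1$. Apply Lemma 2 with $m_*=1$ and small $\delta$. For every mixture with $m(\varphi)\ge1-\delta'$, both $D_{m(\varphi)}(\varphi)$ and $D_1(\varphi)$ are within $C\delta$ of $\alpha_*$.

If $\alpha<\alpha_*$, this contradicts $D_{m(\varphi)}(\varphi)\le\alpha$. If $\alpha>\alpha_*$, Lemma 6 with $\omega=(t_1,\dots,t_1)$ shows that there is exactly one such mixture. On $[c,1-\delta']$ we have $|W_m|\le1$, so $R<1$. Theorem 2 excludes all other mixtures. ∎

**Proof of Theorem 4(1).** For small $a$, all but $o(J^d)$ vectors of wells satisfy $D_1(\omega)\le\alpha-2a$, by the law of large numbers. Apply Lemma 6(b), and then Markov's inequality to the number of failures. ∎

## Appendix C. The Glass Phase

### C.1 Centers and Traps

Distinct wells have distinct laws $p_{1,t_j}$. Otherwise $(f(t_j)-f(t_l))\cdot f(u)$ would be constant on $[-1,1]$, and hence on $\mathbb R$. Evaluating at $t_j$ and $t_l$ would give $f(t_j)=f(t_l)$. In particular $\alpha_*>0$.

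The wells continue to zeros $t_j(m)$ of $\bar g_m$ for $m$ near $1$, with $A_m-V_m\ge c_0>0$ there. Implicit differentiation gives

$$
\frac{\mathrm d}{\mathrm dm}D_m(t_j(m))=m\operatorname{Var}\ell+\frac{m^2\operatorname{Cov}(\ell,\ell')^2}{A_m-mV_m}. \tag{12}
$$

This is nonnegative for every $j$ and positive for at least one.

Fix integers $d_j=d/J+O(1)$ with sum $d$. For $\alpha$ slightly below $\alpha_*$, there is then $m=1-\eta$, with $\eta\asymp\alpha_*-\alpha$, such that $\sum_jd_jD_m(t_j(m))=\alpha d$. A *center* is a vector $\omega$ with $d_j$ entries equal to $t_j(m)$ for each $j$. There are $J^de^{-o(d)}$ centers. Each has $m(\omega)=m$ and $\bar g=0$.

We choose a small radius $r$, then a large $M$, and then take $\eta$ so small that $\kappa=M\eta$ is small. Through the proof of Lemma 7, constants do not depend on $r$, $M$ or $\eta$.

Fix a center. Define $x_0$ by $e^{-mx_0}=\kappa d^{3/2}$. Give each $\psi$ the *depth* $L=x_0-v$ and the weight $w=e^{-L}$, both evaluated at $\omega$. By (2),

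$$
\nu:=Np^{\otimes d}=\kappa d^{3/2}e^{mL}P_\omega. \tag{13}
$$

By Lemma 3(a), depths have intensity at most $C\kappa de^{mL}$, and at least $c\kappa de^{mL}$ for $|L|\le\log^2d$.

Let $\Pi$ be a Poisson process of intensity $\nu$ on $\mathcal R_\omega=\{L\le d^{2/3}\}$. Put

$$
h_i(\zeta)=U(\omega+\zeta,\psi_i)-U(\omega,\psi_i),\qquad\mathcal Z(\zeta)=\sum_{\psi_i\in\Pi}e^{h_i(\zeta)-L_i}.
$$

A *trap* is a ball $B\subset\{\|\zeta\|\le r\}$ with two properties:

- $\mathcal Z$ at its center exceeds all boundary values by at least $1$;
- throughout $B$, each term of $\mathcal Z$ is at most $e^5$ and $\mathcal Z\ge d$.

Let $\mathcal E_\omega$ be the event that a trap exists.

### C.2 The Probability of a Trap

**Lemma 7 (Trap probability).** $\mathbb P(\mathcal E_\omega)\ge e^{-C\kappa d}$.

*Proof.* We first open a gap and maximize a capped landscape. We then lower the few terms that reach the cap, and bound the probability cost of doing so.

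**Step 1: A good configuration.** With probability at least $e^{-C\kappa d}$, no point has $L<0$. Condition on this. In this step, integrals are over $0\le L\le d^{2/3}$. We have

$$
S:=\int w\,d\nu\asymp Md,\qquad\int w^2\,d\nu\asymp\kappa d.
$$

Let $\mu$ be either $w\nu$ or $w^2\nu$, normalized to a probability measure. Its density with respect to $P_\omega$ is at most $C\sqrt d\,e^{-\eta L}$.

For a unit vector $\theta$, put $y=g\cdot\theta$. Use Lemma 3(b) for $L\le\log^2d$ and the density bound for larger $L$. This gives

$$
\mathbb E_\mu e^{\tau y}\le(1+o(1))\,\mathbb E_\omega e^{\tau y}\qquad(|\tau|\le\log d).
$$

For larger $|\tau|$, the density bound gives $\mathbb E_\mu e^{\tau y}\le e^{C\tau^2}$. Letting $\tau\to0$ slowly, with both signs, gives $\mathbb E_\mu y=o(1)$ and $\mathbb E_\mu y^2\le\sum_kV_k\theta_k^2+o(1)$. Lemma 3(a) controls the diagonal matrix $\mathbb E_\mu\nabla^2U$. Altogether,

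$$
\mathbb E_\mu e^{cy^2}\le C,\qquad\|\mathbb E_\mu g\|=o(1),\qquad\mathbb E_\mu Q\preceq-c_0+o(1). \tag{14}
$$

Define

$$
z_i=1+|g_i\cdot\theta|,\qquad a_i(z)=\min\{w_i(e^{rz}-1),e^4\},\qquad\Gamma(\psi)=\sum_k(1-\psi_k^2)\big(\partial_u\ell(\omega_k,\psi_k)\big)^2.
$$

With conditional probability at least $1/2$, the following hold for all $\|\theta\|\le1$ and all sets $T$ of points:

- **(G1)** $\sum_iw_i\ge S/2$, $\ \sum_iw_i^2\le C\kappa d$, and $\|\sum_iw_ig_i\|\le C\sqrt\kappa\,d$.
- **(G2)** $\sum_iw_iQ_i\preceq-c_0S/2$.
- **(G3)** $\sum_{i\in T}(g_i\cdot\theta)^2\le C\big(d+\sum_{i\in T}L_i\big)$.
- **(G4)** $\sum_ia_i(z_i)z_i^2\le C(rS+d)$.
- **(G5)** $\Gamma(\psi_i)\ge cd$ for all $i$.

First and second moments give (G1). Hoeffding's inequality under $P_\omega$ gives (G5), because $\nu\le e^{o(d)}P_\omega$ on $\mathcal R_\omega$. For the others, we use (14) and the Poisson identity $\mathbb E\exp\sum_i\Psi(\psi_i)=\exp\int(e^\Psi-1)\,d\nu$.

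For (G2), take $\Psi=\pm cw\,\theta^\top Q\theta$. Then $\int(e^\Psi-1-\Psi)\,d\nu\le C\kappa d$. A $1/4$-net of size $9^d$ bounds the operator-norm deviation from the mean by $Cd$. This suffices for large $M$.

For (G3) and (G4), the unit ball lies in the convex hull of $5^d$ vectors of norm $2$. A convex function of $\theta$ therefore needs to be bounded only at those vectors. We use

$$
\Psi=(cy^2-2L)_+\qquad\text{and}\qquad\Psi=c\int_0^{2z}a(t)\,t\,dt.
$$

Both are convex in $\theta$. The first satisfies $e^\Psi-1\le w^2e^{cy^2}$, whose integral is at most $C\kappa d$. The second lies between $ca(z)z^2$ and $2ca(2z)z^2$, so $\int(e^\Psi-1)\,d\nu\le CrS$ for small $c$. Markov's inequality and a union bound prove both claims.

Call a configuration *good* if it has no negative depths and satisfies (G1)–(G5). Its probability is at least $e^{-C\kappa d}$. Steps 2–4 are deterministic and assume a good configuration.

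**Step 2: The capped landscape.** Let $\chi(t)=e^t$ for $t\le4$, continued linearly with slope $e^4$. Call a vector of shifts $x_i\ge0$ *sparse* if its support $T$ satisfies $\sum_T(1+L_i)\le d$. For such $x$, put

$$
\mathcal Z_x(\zeta)=\sum_i\chi\big(h_i(\zeta)-L_i-x_i\big),\qquad\|\zeta\|\le r.
$$

Let $z_i'=1+|g_i\cdot\zeta|/r$. For small $r$ we have $|h_i(\zeta)|\le rz_i'$, and hence $|\chi'(h_i-L_i)-w_i|\le a_i(z_i')$. For unit $\theta$, moving from $\omega$ to $\omega+\zeta$ changes $\theta^\top Q_i\theta$ by at most $Crz_i$. Since $0\le\chi''\le\chi'$, almost everywhere along each line we have

$$
\theta^\top\nabla^2\mathcal Z_x\,\theta\le\sum_iw_i\theta^\top Q_i\theta+C\sum_i\big(a_i(z_i)+a_i(z_i')\big)z_i^2+C\sum_{i\in T}z_i^2.
$$

Monotonicity gives $a(z')z^2\le a(z)z^2+a(z')z'^2$. By (G2)–(G4), the right side is at most

$$
-c_0S/2+C(rS+d)\le-cMd.
$$

Thus $\mathcal Z_x$ is strongly concave and has a unique maximizer $\zeta_x$ on the ball.

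By (G3), if $\sum_T(1+L_i)\le d$, the matrix with rows $\nabla h_i(\zeta)$, $i\in T$, has operator norm at most $C\sqrt d$. Strong concavity and (G1) therefore give, for sparse $x\le x'$,

$$
\|\zeta_0\|\le\frac{C\sqrt\kappa}M,\qquad\|\zeta_x-\zeta_{x'}\|\le\frac{C\|x-x'\|}{M\sqrt d}. \tag{15}
$$

Let $T(\zeta)=\{i:h_i(\zeta)\ge1+L_i\}$. On this set $|g_i\cdot\zeta|\ge(1+L_i)/2$. Apply (G3) and absorb the term $C\|\zeta\|^2\sum L_i$, using that $r$ is small. For $\|\zeta\|,\|\zeta'\|\le r$, we obtain

$$
\sum_{T(\zeta)}(1+L_i)^2\le C\|\zeta\|^2d\le d,\qquad\sum_{T(\zeta)}\big(h_i(\zeta)-h_i(\zeta')\big)^2\le Cd\|\zeta-\zeta'\|^2. \tag{16}
$$

**Step 3: Removing the cap.** Set $x^0=0$, $\zeta^0=0$, $b_0=0$, and $b_n=3-2^{2-n}$ for $n\ge1$. In round $n$, let $\zeta^n=\zeta_{x^{n-1}}$. Increase each shift by the smallest nonnegative multiple of $2^{-n}$ that achieves

$$
h_i(\zeta^n)-L_i-x_i^n\le b_n. \tag{17}
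$$

Inequality (17) also holds at $n=0$.

Let $T_n$ be the set of points whose shift increases in round $n$. Since $b_n\ge1$, we have $T_n\subset T(\zeta^n)$. Since $b_n-b_{n-1}\ge2^{-n}$, on $T_n$ we have

$$
2^{-n}\le x_i^n-x_i^{n-1}\le h_i(\zeta^n)-h_i(\zeta^{n-1}).
$$

As long as the shifts are sparse, (15) and (16) give $\|\zeta^n-\zeta^{n-1}\|\le(C/M)^n\sqrt\kappa$. For large $M$, it follows that

$$
\|\zeta^n\|\le\sqrt\kappa,\qquad\|x^n-x^{n-1}\|\le4^{-n}\sqrt{\kappa d},\qquad|T_n|\le4^{-n}\kappa d.
$$

Cauchy–Schwarz and (16) give $\sum_{T_n}(1+L_i)\le C2^{-n}\kappa d$. This keeps the shifts sparse and closes the induction.

Once $4^n>\kappa d$, the set $T_n$ is empty. Let $x$ be the final shift vector and $T$ its support. Write $2^{n(x_i)}$ for the denominator of the dyadic number $x_i$. Summing over rounds gives

$$
\|x\|\le\sqrt{\kappa d},\qquad\sum_{i\in T}\big(1+L_i+x_i+n(x_i)\big)\le C\kappa d. \tag{18}
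$$

By (17), all exponents at $\zeta_x$ are at most $3$. On the ball $B$ of radius $c/\sqrt d$ about $\zeta_x$, each changes by at most $1$. So the cap is inactive on $B$.

By strong concavity, $\mathcal Z_x(\zeta_x)$ exceeds the boundary values on $B$ by at least $cM$. Also $\mathcal Z_x(\zeta_x)\ge\mathcal Z_x(0)\ge S/2-|T|$, so $\mathcal Z_x\ge cMd$ on $B$.

**Step 4: Realizing the shifts.** Let $\mathcal T_x$ be the time-$x$ flow of the vector field

$$
Y_k(\psi)=-(1-\psi_k^2)\,\partial_u\ell(\omega_k,\psi_k)/\Gamma(\psi).
$$

It preserves the cube and increases depth by exactly $x$. Start from $\Gamma\ge cd$ and run for time at most $\sqrt d$. Then $|Y_k|\le C/d$, and $\Gamma$ changes by $O(\sqrt d)$. Both $\operatorname{div}Y$ and $Y\cdot\nabla\log p^{\otimes d}$ are bounded. Hence $\mathcal T_x$ is injective and changes $\nu$ by a factor between $e^{-C_1x}$ and $e^{C_1x}$.

Replace each $\psi_i$, $i\in T$, by $\mathcal T_{x_i}\psi_i$. These points remain in $\mathcal R_\omega$, since $L_i+x_i\le2\sqrt d$. Both $h_i$ and $\nabla h_i$ change by at most $Cx_i/\sqrt d\le C\sqrt\kappa$.

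By the operator-norm bound of Step 2, the gradient of the new $\mathcal Z$ differs from $\nabla\mathcal Z_x$ on $B$ by at most

$$
C\|x\|+C\|x\|_1/\sqrt d\le C\sqrt{\kappa d}.
$$

The gap between center and boundary therefore drops by at most $C\sqrt\kappa$. So $B$ is a trap for the new configuration. Weights have only decreased, so this configuration belongs to

$$
\mathcal E'=\mathcal E_\omega\cap\Big\{\sum_iw_i^2\le C\kappa d\Big\}.
$$

**Step 5: The cost of the repair.** For a positive dyadic number $x$, put $\pi(x)=e^{-(C_1+3)x-n(x)}$. Define

$$
\Lambda=\sum_{T,\,x}\ \prod_{i\in T}w_i^2\pi(x_i)\ \mathbf 1\{\text{the moved configuration belongs to }\mathcal E'\}.
$$

Here $T$ ranges over sets of points with $\Gamma\ge cd$. The $x_i\in(0,\sqrt d]$ range over dyadic shifts that keep these points in $\mathcal R_\omega$. By (18), $\Lambda\ge e^{-C\kappa d}$ on good configurations. Hence $\mathbb E\Lambda\ge e^{-C\kappa d}$.

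The Mecke formula [16] states that, for $\Psi\ge0$,

$$
\mathbb E\sum_{T\subset\Pi}\Psi(T,\Pi\setminus T)=\sum_{k\ge0}\frac1{k!}\int\mathbb E\,\Psi(\{\psi_1,\dots,\psi_k\},\Pi)\,d\nu^{\otimes k}.
$$

Apply it to $\Lambda$ and substitute $\psi_j'=\mathcal T_{x_j}\psi_j$. The weights and the measure together contribute a factor at most $e^{(C_1+2)x_j}$. The sum $C_2=\sum_xe^{-x-n(x)}$ over positive dyadic numbers is finite, since $2<e$. Therefore

$$
\mathbb E\Lambda\le\sum_k\frac1{k!}\int\prod_jC_2w(\psi_j')^2\ \mathbb P\big(\Pi\cup\{\psi_1',\dots,\psi_k'\}\in\mathcal E'\big)\,d\nu^{\otimes k}.
$$

By the Mecke formula again, the right side equals $\mathbb E\big[\mathbf 1_{\mathcal E'}\prod_i(1+C_2w_i^2)\big]$. This is at most $e^{C\kappa d}\,\mathbb P(\mathcal E_\omega)$, which proves the lemma. ∎

### C.3 Proof of Theorem 4(2)

**Near independence.** All but an $e^{-cd}$ fraction of pairs of centers differ in at least $d/4$ coordinates. For such a pair, (13) and the distinctness of the laws $p_{m,t_j(m)}$ give

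$$
\nu(\mathcal R_\omega\cap\mathcal R_{\omega'})\le e^{o(d)}\int\sqrt{dP_\omega\,dP_{\omega'}}\le e^{-cd},
$$

with $c$ independent of $\eta$. The two Poisson configurations are therefore within $e^{-cd}$ of being independent, in total variation.

The total variation distance between $\operatorname{Bin}(N,a)$ and $\operatorname{Poisson}(Na)$ is at most $a$. Also $p^{\otimes d}(\mathcal R_\omega\cup\mathcal R_{\omega'})\le e^{-\alpha d/2}$. So the Poisson probabilities for one or two centers transfer to the actual memories with error $e^{-cd}$.

By symmetry, $\mathbb P(\mathcal E_\omega)$ is the same for all centers. The fraction of centers with a trap thus has mean at least $e^{-C\kappa d}$ and variance at most $e^{-cd}$. For small $\eta$, Chebyshev's inequality shows that w.h.p. at least $J^de^{-C\kappa d}$ centers have a trap.

**The remaining memories.** By (13), the sum of $w_i$ over memories outside $\mathcal R_\omega$ has mean at most $\kappa d^{3/2}e^{-\eta d^{2/3}}$. Its terms are at most $e^{-d^{2/3}}$. By (4), w.h.p. it is at most $e^{-\eta d^{2/3}/2}$ for all centers simultaneously. Since $|h_i|\le C\sqrt d$, these memories add $o(1)$ to $\mathcal Z$.

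Each trap therefore contains a local minimum of $E$ with all weights at most $e^5/d$. By (3), it has $m(\varphi)=1-\eta+o(1)$. Only polynomially many centers lie within a bounded distance of a given one, so passing to a separated family loses a polynomial factor. Finally, $M$ is fixed and $\kappa=M\eta\asymp\alpha_*-\alpha$. ∎

## Appendix D. Proofs for the Instantiations

We use one result from [1, Theorem 3 and Appendix B.5]. For uniform phases and a kernel satisfying its conditions, which include the linear and S-Hop kernels, let

$$
v_0=\mathbb E|f(u)-\mathbb Ef(u)|^2,\qquad B_0=\max_{u,u'\in[-1,1]}|f(u)\cdot(f(u)-f(u'))|.
$$

If $\alpha<\min\{v_0^2/(16B_0^2),\ \beta v_0/4\}$, then w.h.p. every memory is stored and

$$
F(\psi_i)\cdot\big(F(\psi_i)-F(\psi_j)\big)\ge v_0d/2\qquad(i\ne j). \tag{19}
$$

**Proof of Corollary 1.** Critical points of $\Phi_\lambda$ solve $t=\mathcal L(\lambda t)$, where $\mathcal L(x)=\coth x-1/x$. This function is odd, strictly concave for $x>0$, and has slope $1/3$ at zero. Thus $\Phi_\lambda$ has two wells when $\lambda>3$, and otherwise only the critical point $0$.

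At $t=0$ we have $A_m-V_m=\beta-\beta^2/3<0$. So $W_m$ is empty for $m\le3/\beta$, and otherwise is contained in $\{\pm t(m)\}$. By (12), $D_m(t(m))$ increases strictly from $0$ to $\alpha_*$ on $(3/\beta,1]$.

For $\alpha<\alpha_*$, let $m_\alpha$ solve $D_m(t(m))=\alpha$. Recall that $D_{m(\varphi)}(\varphi)\le\alpha$, with equality at frozen states. Lemma 2 and compactness then force every mixture to have $m(\varphi)=m_\alpha+o(1)$.

For small $\alpha$, $t(m_\alpha)$ is near zero. Then $W_{m_\alpha}$ is empty and there is no mixture. Near $\alpha_*$,

$$
R(m_\alpha)=2\Big(1-\frac{(1-m_\alpha)V}{A-m_\alpha V}\Big)\le2e^{-c(\alpha_*-\alpha)}.
$$

Theorems 2 and 4 give the two bounds. As $\beta\downarrow3$, we have $\alpha_*\to0$, so the quoted storage theorem applies. ∎

**Proof of Corollary 2.** Here $\ell'=\beta\sin(u-t)$ and $|t-u|\le3<\pi$. So the endpoint and chord conditions hold. Moreover,

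$$
\frac{\mathrm d}{\mathrm dt}\int_{-1}^1e^{\lambda\cos(t-u)}du=e^{\lambda\cos(t+1)}-e^{\lambda\cos(t-1)}.
$$

On $I$, this has the sign of $-t$ and a simple zero at $0$. Theorems 1 and 3 give the first claim. Direct calculation gives $\alpha_*=\alpha_1-\beta\,\mathbb E_{p_{1,0}}(1-\cos u)<\alpha_1$.

Let $\alpha<\alpha_1$. Given $\psi_i$, the sum $\sum_{j\ne i}e^{U(\psi_i,\psi_j)-U(\psi_i,\psi_i)}$ has mean at most $e^{(\alpha-\alpha_1)d}$. By (5) at $\varphi=\psi_i$, all memories are w.h.p. at mutual distance at least $c\sqrt d$. Each term is then at most $e^{-cd}$. Applying (4) to the truncated terms shows that w.h.p. all $N$ sums are exponentially small.

On a small fixed ball about each memory, $E$ is therefore exponentially close in $C^2$ to the energy of that memory alone. The latter is strongly convex there, so the ball contains exactly one local minimum. Theorem 1 excludes other pure minima, and Theorem 3 counts the mixtures. ∎

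**Proof of Proposition 1.** Direct evaluation gives

$$
|f(-1.3)-f(1)|^2<0.2,\qquad|f(-0.5)-f(1)|^2>0.6,\qquad|f(-2)-f(1)|^2>0.6.
$$

These inequalities persist when $1$ is replaced by any $u\in[1-\delta,1]$. For small $\varepsilon$, w.h.p. $\psi_1$ has at least $\varepsilon d$ coordinates in that interval. Fix $\lfloor\varepsilon d\rfloor$ of them.

For each subset $T$ of these coordinates, consider the box with $\varphi_k\in[-2,-0.5]$ for $k\in T$ and $|\varphi_k-\psi_{1k}|\le\varepsilon$ otherwise. The boxes are disjoint. By (19), throughout each box,

$$
\sum_{j\ne1}e^{U_j-U_1}\le e^{(\alpha-\beta v_0/2+C\varepsilon)d}=o(1).
$$

Up to a constant, $E$ is thus within $o(1)$ of $\frac12\sum_k|f(\varphi_k)-f(\psi_{1k})|^2$. The minimum of this separable function on the boundary of the box exceeds its minimum on the box by a positive constant. Each of the $2^{\lfloor\varepsilon d\rfloor}$ boxes therefore contains a pure local minimum. ∎
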